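\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Sample Size Guarantee\\ for Policy Space Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy space compression replaces a large family of policies by a few representatives, whose state-action distributions must be estimated from data. Molaei, Restelli, Metelli and Papini stated upper and lower bounds on the number of samples this takes in R\'enyi divergence. Their result cannot be proved in its entirety: both lower bounds are false, and so is the passage from total variation to R\'enyi divergence behind the upper bounds. We show that the upper bounds nevertheless hold, with the printed constants and at every accuracy and confidence level. The bound for a known model is immediate. For an unknown model we give a short proof from the Cauchy--Schwarz inequality and scalar tail bounds. It uses a modified plug-in estimator, since the unmodified one fails. The same lemmas give a guarantee for all policies at once whose cost is linear, rather than quadratic, in the horizon.
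\end{abstract}

\section{Introduction}

Reinforcement learning is often limited by the amount of experience it consumes, and part of this cost comes from searching among many policies that behave almost alike. Mutti, Del Col and Restelli \cite{mutti} proposed to remove this redundancy before any reward is specified. Their \emph{policy space compression} selects $K$ policies whose state-action distributions approximate those of all the others.

Molaei, Restelli, Metelli and Papini \cite{molaei} asked how many samples are needed to estimate these $K$ distributions in R\'enyi divergence. They first bound the error in total variation. They then convert between the two divergences by solving three quadratic equations along selected lines in the simplex. The resulting sample sizes are their main result, and we know of no other derivation of them. The selected lines are not always extremal, however, and the conversion is invalid.

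We work in R\'enyi divergence throughout. We subtract a small constant from the empirical transition probabilities, renormalize, and shorten the horizon. The subtraction makes each row of the estimated model close to the true row. With the shorter horizon, one application of Cauchy--Schwarz to the flow equation transfers this closeness to the state-action distribution.

These devices have precedents. Subtracting a constant is the absolute discounting of Ney, Essen and Kneser \cite{ney}, a form of soft thresholding \cite{donoho}. Confidence-dependent \emph{additive} smoothing plays the corresponding role when the arguments of the divergence are reversed \cite{arora,louati}. Jiang et al.\ \cite{jiang} showed the benefit of a shorter horizon when the model is estimated. Our transfer step is a simulation lemma in the sense of Kearns and Singh \cite{kearns}, and its closest relatives are the $\chi^2$ perturbation bounds of Luo et al.\ \cite[Appendix D]{luo}. Our contribution is to combine these ideas into a short proof.

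Section~\ref{S:prelim} collects the tools, and Section~\ref{S:problem} states the claims of \cite{molaei} and what we prove about each. Section~\ref{S:range} disposes of large error thresholds. Section~\ref{S:tv}, on which nothing later depends, corrects the comparison with total variation. Section~\ref{S:renyi} contains the main proof, which consists of Lemmas~\ref{L:sim}--\ref{L:row} and Theorem~\ref{T:main}.

\section{Preliminaries}\label{S:prelim}

This section fixes notation and records the two inequalities on which the proof rests.

\subsection{Controlled Markov Processes}

Let $(S,A,P,\mu,\gamma)$ be a finite controlled Markov process with transition model $P$, initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ induces the matrix $P_\pi(s'|s)=\sum_a\pi(a|s)P(s'|s,a)$. Its discounted state distribution $d_\pi=(1-\gamma)\sum_{j\ge0}\gamma^j\mu P_\pi^j$ is the unique solution of the flow equation
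\begin{equation}\label{E:flow}
d_\pi=(1-\gamma)\mu+\gamma\, d_\pi P_\pi .
\end{equation}
Its state-action distribution is $d_\pi(s,a)=d_\pi(s)\pi(a|s)$.

\subsection{R\'enyi Divergence}

For probability vectors $p$ and $q$, the exponentiated $2$-R\'enyi divergence and the $\chi^2$ divergence are
\[
D_2(p\|q)=\sum_i\frac{p_i^2}{q_i},\qquad
\chi^2(p\|q)=\sum_i\frac{(p_i-q_i)^2}{q_i}=D_2(p\|q)-1 .
\]
Here $0/0=0$ and $x/0=\infty$ for $x>0$. Multiplying two state distributions by the same policy leaves $D_2$ unchanged, so it is enough to estimate state distributions. We use Cauchy--Schwarz in the form
\begin{equation}\label{E:cs}
\frac{(\sum_j x_j)^2}{\sum_j y_j}\le\sum_j\frac{x_j^2}{y_j}\qquad(x_j,y_j\ge0).
\end{equation}

\subsection{Concentration Bounds for Empirical Estimates}

\begin{lemma}[Bernstein's inequality]\label{L:bern}
Let $\hat p$ be the average of $m$ i.i.d.\ variables in $[0,1]$ with mean $p$, and let $t>0$. With probability at least $1-2e^{-3mt}$,
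\begin{equation}\label{E:window}
-\sqrt{6tp}\;\le\;\hat p-p\;\le\;\sqrt{6tp}+t .
\end{equation}
\end{lemma}

The upper tail is \cite[Theorem 2.10]{blm} with variance factor $mp$ and scale $1/3$. The lower tail is Chernoff's bound applied to $\mathbb E e^{\lambda(p-X)}\le e^{\lambda^2p/2}$ for $\lambda\ge0$, which follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

\section{Problem Formulation}\label{S:problem}

Fix policies $\pi_1,\dots,\pi_K$, a threshold $\sigma>1$ (written $\sigma_2$ in \cite{molaei}) and $\delta\in(0,1)$. The task is to produce estimates satisfying
\begin{equation}\label{E:goal}
\mathbb P\big(D_2(\hat d_{\pi_k}\|d_{\pi_k})>\sigma\big)\le\delta\qquad\text{for each }k\in[K].
\end{equation}
The policies, $\mu$ and $\gamma$ are given. When $P$ is unknown, a generative model supplies independent draws from $P(\cdot|s,a)$ for any pair $(s,a)$.

Write $|SA|=|S||A|$ and $L=\ln(2/\delta)$. The main result of \cite[Sections 6.2--6.3]{molaei} asserts that the required number $N$ of samples satisfies
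\begin{equation}\label{E:known}
\frac{K(2-\gamma_0)|SA|^2\,L}{2\gamma_0(\sigma-1)(|SA|-1)}
\;\le\;N\;\le\;
\frac{K(2-\gamma_0)\,\sigma\,(|SA|-1)^2\,L}{2\gamma_0(\sigma-1)^2(|SA|-2)}
\end{equation}
when the model is known, where $\gamma_0\in(0,1]$ is a spectral gap, and
\begin{equation}\label{E:unknown}
\frac{\gamma^2|S|^4|A|\,L}{2(1-\gamma)^2(\sigma-1)(|S|-1)}
\;\le\;N\;\le\;
\frac{\gamma^2\sigma\,(|S|-1)^2|S|^2|A|\,L}{2(1-\gamma)^2(\sigma-1)^2(|S|-2)}
\end{equation}
when it is unknown. These formulas presuppose $|SA|\ge3$ and $|S|\ge3$, respectively, and ignore the rounding of sample counts to integers.

We prove both upper bounds, the second even without its factor $\sigma$, and we disprove both lower bounds. The derivation of \eqref{E:unknown} in \cite{molaei} uses the plug-in estimator, which solves \eqref{E:flow} with the empirical transition frequencies. Proposition~\ref{P:plugin} shows that the upper bound is false for that estimator, so any proof must change it.

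\section{Estimation Error Range}\label{S:range}

The threshold enters our proof through the single parameter
\[
\eta=\frac{(\sigma-1)(1-\gamma)}{\gamma}.
\]

\begin{proposition}\label{P:range}
If $\eta\ge1$, the estimate $\hat d_\pi=\mu$, which uses no samples, satisfies $D_2(\hat d_\pi\|d_\pi)\le\sigma$ for every $\pi$.
\end{proposition}

\begin{proof}
Since $d_\pi\ge(1-\gamma)\mu$, we have $D_2(\mu\|d_\pi)\le1/(1-\gamma)$. This is at most $\sigma$ when $\eta\ge1$.
\end{proof}

\section{Analysis using Total Variation}\label{S:tv}

Here we explain why we avoid total variation. Theorems 6.2, 6.4 and 6.6 of \cite{molaei} compare the two divergences. The following standard estimates replace all three (see \cite{sason} for inequalities of this kind).

\begin{proposition}\label{P:tv}
Let $p,q$ be distributions on $n$ points with $q_{\min}=\min_iq_i>0$ and $D_2(p\|q)=\sigma$. Put $v=\frac12\|p-q\|_1$, $E=\{i:p_i>q_i\}$ and $w=q(E)$. Then
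\[
v^2\le(\sigma-1)\,w(1-w)\qquad\text{and}\qquad\sigma-1\le v+v^2/q_{\min}.
\]
\end{proposition}

\begin{proof}
For the first inequality, apply Cauchy--Schwarz with weights $q_i$ to $v=\sum_i(p_i-q_i)(\mathbf 1_E(i)-w)$. For the second, the terms $(p_i-q_i)^2/q_i$ sum to at most $v^2/q_{\min}$ on $E$, and each term outside $E$ is at most $q_i-p_i$.
\end{proof}

Theorem 6.2 of \cite{molaei} claims that $v\le\sqrt{(n-1)(\sigma-1)}/n$. But for $p=(3,3,1,1)/8$ and uniform $q$, we have $\sigma=5/4$ and $v=1/4>\sqrt3/8$. This pair attains equality in our first inequality.

The other two theorems concern the $q$ with $q_1=1/\sigma$ and all remaining entries equal. Theorem 6.4 says that the largest $v$ is $1-1/\sigma$, which is correct. The point mass $p_1=1$ attains this value. If $\sigma\le2$, then $q_1\ge1/2$ gives $w(1-w)\le(\sigma-1)/\sigma^2$. If $\sigma>2$, we may assume $v>1/2$, and then $w\le1-v$ gives $w(1-w)\le v(1-v)$. In both cases the first inequality yields $v\le1-1/\sigma$.

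Theorem 6.6 claims that the smallest $v$ is $(\sigma-1)\sqrt{n-2}/(\sqrt\sigma(n-1))$. But for
\[
p=(6,4,0,0,0,1,1)/12,\qquad q=(6,1,1,1,1,1,1)/12,
\]
we have $\sigma=2$ and $v=3/12<\sqrt{10}/12$. This pair attains equality in our second inequality.

No other positive radius works for all $q$. For fixed $x\in(0,1)$, the distributions $(x,1-x)$ and $(\rho,1-\rho)$ stay within total variation $x$ as $\rho\to0$, while their divergence $D_2$ tends to infinity.

\section{Analysis using R\'enyi Divergence}\label{S:renyi}

We first relate the error in the state distribution to the error in the model, and then count samples.

\subsection{The Relationship between Model Error and \texorpdfstring{$\sigma$}{sigma}}

The first lemma reduces the problem to estimating one row of a stochastic matrix.

\begin{lemma}\label{L:sim}
Let $0<\hat\gamma\le\gamma<1$, and let $Q,\tilde Q$ be stochastic matrices on $S$ with $D_2(\tilde Q(\cdot|s)\|Q(\cdot|s))\le\gamma/\hat\gamma$ for every $s$. If
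\[
d=(1-\gamma)\mu+\gamma\,dQ\qquad\text{and}\qquad\hat d=(1-\hat\gamma)\mu+\hat\gamma\,\hat d\tilde Q,
\]
then $D_2(\hat d\|d)\le(1-\hat\gamma)/(1-\gamma)$.
\end{lemma}

\begin{proof}
Every transition possible under $\tilde Q$ is possible under $Q$, so $D=D_2(\hat d\|d)$ is finite. Apply \eqref{E:cs} to the two flow equations at each state, and sum over states:
\[
D\le\frac{(1-\hat\gamma)^2}{1-\gamma}+\frac{\hat\gamma^2}{\gamma}\sum_s\frac{\hat d(s)^2}{d(s)}\,D_2\big(\tilde Q(\cdot|s)\|Q(\cdot|s)\big)
\le\frac{(1-\hat\gamma)^2}{1-\gamma}+\hat\gamma D .
\]
Subtract $\hat\gamma D$ and divide by $1-\hat\gamma$.
\end{proof}

For a probability vector $\hat p$ on $n$ points and $0\le t<1/n$, define
\[
(T_t\hat p)_i=\frac{(\hat p_i-t)_+}{\sum_j(\hat p_j-t)_+}.
\]
The subtraction cancels the additive term in \eqref{E:window}, which is the term that would do harm when $p_i$ is tiny.

\begin{lemma}\label{L:thr}
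Let $p,\hat p$ be probability vectors on $n$ points and $0<t<1/n$. If \eqref{E:window} holds in every coordinate, then $\chi^2(T_t\hat p\|p)\le 8nt/(1-nt)^2$.
\end{lemma}

\begin{proof}
Put $q_i=(\hat p_i-t)_+$ and $z=\sum_iq_i\ge1-nt$. Then
\[
q_i-p_i\le\sqrt{6tp_i},\qquad p_i-q_i\le\min\{p_i,\sqrt{6tp_i}+t\}\le\sqrt{8tp_i}.
\]
For the last step, use the first entry of the minimum if $p_i\le8t$. Otherwise use the second, together with $\sqrt6+1/\sqrt8<\sqrt8$. Hence
\[
z^2\chi^2(q/z\|p)=\sum_i\frac{(q_i-p_i)^2}{p_i}-(1-z)^2\le8nt.\qedhere
\]
\end{proof}

It remains to choose $t$. The two cases below serve only to match the constant in \eqref{E:unknown} for every $\delta$.

\begin{lemma}\label{L:row}
Let $n\ge3$, $c=(n-1)^2/(n-2)$, $0<\eta<1$ and $m\ge ncL/(2\eta^2)$. Let $\hat p$ be the average of $m$ i.i.d.\ random probability vectors on $n$ points with mean $p$. Set $t=3\eta^2/(8n)$ if $\delta\le1/4$, and $t=0$ otherwise. With probability at least $1-\delta/n$,
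\[
\chi^2(T_t\hat p\|p)\le\frac{\eta}{1-\eta}.
\]
\end{lemma}

\begin{proof}
Suppose $\delta\le1/4$. If \eqref{E:window} holds in every coordinate, Lemma~\ref{L:thr} gives
\[
\chi^2(T_t\hat p\|p)\le\frac{3\eta^2}{1-3\eta^2/4}\le\frac{\eta}{1-\eta},
\]
where the last inequality is equivalent to $(1-3\eta/2)^2\ge0$. By Lemma~\ref{L:bern}, some coordinate violates \eqref{E:window} with probability at most
\[
2n(\delta/2)^{9c/16}\le n\delta\,8^{1-9c/16}\le\delta/n .
\]
Here we used $8^{9c/16-1}\ge n^2$. For $n=3,4$ the left side exceeds $13$ and $22$, respectively. For $n\ge5$ it exceeds $2^n$, because $c>n$.

Suppose $\delta>1/4$, so that $T_t\hat p=\hat p$. Since $\operatorname{Var}\hat p_i\le p_i/m$, we have $\mathbb E\chi^2(\hat p\|p)\le n/m$. By Markov's inequality, the failure probability is at most
\[
\frac{n(1-\eta)}{m\eta}\le\frac{2\eta(1-\eta)}{cL}\le\frac1{2nL}\le\frac\delta n .
\]
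The last step holds because $\delta\ln(2/\delta)$ is concave and exceeds $1/2$ at $\delta=1/4$ and at $\delta=1$.
\end{proof}

\subsection{Number of Samples with Known Model}

When $P$ is known, $d_\pi=(1-\gamma)\mu(I-\gamma P_\pi)^{-1}$ can be computed exactly. Thus $N=0$, the upper bound in \eqref{E:known} holds, and the lower bound fails.

The spectral gap in \eqref{E:known} suggests a second reading, in which the estimator sees only a stationary trajectory of a chain with invariant law $d$. Under this reading the upper bound is false for every estimator. Take $K=1$, $|SA|=10^5$, $\sigma=1000$, $\delta=1/2$ and independent samples, so that $\gamma_0=1$. The bound then allows $70$ samples. Let $d$ be uniform on a uniformly random set $U$ of $90000$ points. The inequality $D_2(\hat d\|d)\le1000$ forces the support of $\hat d$ to lie in $U$ and to contain at least $90$ points. The estimator must therefore guess $20$ unseen points of $U$, which succeeds with probability at most $0.9^{20}<1/2$. Hence \eqref{E:goal} fails for some $U$.

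We make no claim about the lower bound under this second reading. A valid upper bound follows from the classical spectral estimate of the variance (see, e.g., \cite{paulin}).

\begin{proposition}
Let $\hat d$ be the empirical distribution of $N$ steps of a stationary, irreducible, reversible chain on $n$ points, with invariant law $d$ and second largest eigenvalue $\lambda_2$. Put $\gamma_0=\min\{1-\lambda_2,1\}$. Then $\mathbb P(D_2(\hat d\|d)>\sigma)\le\delta$ whenever
\[
N\ge\frac{(2-\gamma_0)(n-1)}{\gamma_0(\sigma-1)\delta}.
\]
\end{proposition}

\begin{proof}
Every eigenvalue $\lambda\ne1$ satisfies $1+2\sum_{j=1}^{N-1}(1-j/N)\lambda^j\le(2-\gamma_0)/\gamma_0$. For $\lambda\ge0$, compare with the geometric series. For $\lambda<0$, the alternating sum is nonpositive. Expanding the indicator of a point $i$ in an orthonormal eigenbasis therefore gives $\operatorname{Var}\hat d_i\le(2-\gamma_0)d_i(1-d_i)/(\gamma_0N)$. Divide by $d_i$, sum over $i$, and apply Markov's inequality.
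\end{proof}

\subsection{Number of Samples with Unknown Model}

We can now prove the upper bound in \eqref{E:unknown}.

\begin{theorem}\label{T:main}
Let $|S|\ge3$, $\sigma>1$ and $\gamma,\delta\in(0,1)$. For any $K$, there is an estimator that achieves \eqref{E:goal} for every transition model from
\[
m=\left\lceil\frac{\gamma^2(|S|-1)^2|S|}{2(1-\gamma)^2(\sigma-1)^2(|S|-2)}\ln\frac2\delta\right\rceil
\]
draws per state-action pair. Before rounding, the total $m|SA|$ is the upper bound in \eqref{E:unknown} divided by $\sigma$.
\end{theorem}

\begin{proof}
By Proposition~\ref{P:range}, assume $\eta<1$. Let $\hat P$ be the empirical transition model, which is shared by all the policies. Take $t$ from Lemma~\ref{L:row} with $n=|S|$. For $\pi=\pi_k$, define
\[
\hat\gamma=\gamma(1-\eta)=1-\sigma(1-\gamma),\qquad
\tilde Q(\cdot|s)=T_t\hat P_\pi(\cdot|s),\qquad
\hat d_\pi=(1-\hat\gamma)\mu(I-\hat\gamma\tilde Q)^{-1}.
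\]
Let $X_j(s,a)$ be the $j$th draw at $(s,a)$, and let $e_x$ be the point mass at $x$. The row $\hat P_\pi(\cdot|s)$ is the average of the $m$ i.i.d.\ probability vectors $\sum_a\pi(a|s)e_{X_j(s,a)}$, whose mean is $P_\pi(\cdot|s)$. By Lemma~\ref{L:row} and a union bound, with probability at least $1-\delta$,
\[
D_2\big(\tilde Q(\cdot|s)\|P_\pi(\cdot|s)\big)\le\frac1{1-\eta}=\frac\gamma{\hat\gamma}\qquad\text{for every }s.
\]
Lemma~\ref{L:sim} then gives $D_2(\hat d_\pi\|d_\pi)\le(1-\hat\gamma)/(1-\gamma)=\sigma$.
\end{proof}

A different choice of $t$ makes Lemma~\ref{L:row} unnecessary and improves the rate. It also covers representatives that are chosen after seeing the data.

\begin{theorem}\label{T:all}
Suppose that the number of draws per state-action pair satisfies
\[
m\ge\frac{8\gamma|S|}{3(1-\gamma)(\sigma-1)}\ln\frac{2|S|^2|A|}{\delta}.
\]
Then there is an estimator such that, with probability at least $1-\delta$, $D_2(\hat d_\pi\|d_\pi)\le\sigma$ for all policies $\pi$ simultaneously.
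\end{theorem}

\begin{proof}
Again assume $\eta<1$. Put $t=\eta/(8|S|)$ and $\tilde P(\cdot|s,a)=T_t\hat P(\cdot|s,a)$. By Lemma~\ref{L:bern}, with probability at least $1-\delta$ all $|S|^2|A|$ entries of $\hat P$ satisfy \eqref{E:window}. On this event, Lemma~\ref{L:thr} gives
\[
D_2\big(\tilde P(\cdot|s,a)\|P(\cdot|s,a)\big)\le1+\frac{\eta}{(1-\eta/8)^2}\le\frac1{1-\eta}
\]
for every $(s,a)$. By \eqref{E:cs}, this bound is preserved when we average over actions with any policy $\pi$. Apply Lemma~\ref{L:sim} with $Q=P_\pi$, $\tilde Q=\tilde P_\pi$ and $\hat\gamma=\gamma(1-\eta)$.
\end{proof}

As $\gamma\to1$ with the other parameters fixed, this sample size has order $(1-\gamma)^{-1}$. The lower bound in \eqref{E:unknown} has order $(1-\gamma)^{-2}$, and is therefore false.

Finally, we show that the change of estimator was necessary.

\begin{proposition}\label{P:plugin}
For every $m\ge1$ there is a process with three states and one action on which the plug-in estimator with $m$ draws per pair satisfies $\mathbb P(D_2(\hat d\|d)>\sigma)\ge\gamma/(4\sigma m)$. In particular, no sample size of order $\ln(2/\delta)$ guarantees \eqref{E:goal} for this estimator as $\delta\to0$.
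\end{proposition}

\begin{proof}
Start in state $0$. Move to the absorbing state $1$ with probability $\rho=\gamma/(2\sigma m^2)$, and otherwise to the absorbing state $2$. Then $d(1)=\gamma\rho$. The transition to state $1$ is observed with probability $1-(1-\rho)^m\ge m\rho/2$. When it is observed, $\hat d(1)\ge\gamma/m$, so $D_2(\hat d\|d)\ge\gamma/(m^2\rho)=2\sigma$.
\end{proof}

\section{Conclusion}

The sample sizes that \cite{molaei} states as sufficient are indeed sufficient when the model is known or can be sampled, but its lower bounds do not hold. Proving sufficiency requires neither total variation nor the geometry of the simplex. Thresholding controls each row of the model, and Cauchy--Schwarz carries this control through the flow equation. The same two steps estimate the distributions of all policies at a cost linear in $1/(1-\gamma)$ and in $1/(\sigma-1)$. We have not determined whether this cost is optimal.

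\end{document}
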